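# Divergence without Runaway: Criteria for Blow-Up in the Gaussian Moment Closure of Autoregressive Point-Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Point processes, Moment closure, Stability

## Abstract

Gaussian moment closure converts a log-linear autoregressive point-process model (PPGLM) into ordinary differential equations, whose divergence has been proposed as a signature of runaway self-excitation. We ask what this divergence actually detects, for finite-dimensional history filters and models started from rest. If the filter of a single neuron begins as $-\tau^k$, its spike train never explodes, yet some input makes the closure blow up in finite time exactly when $k\ge2$. If the filter is nonpositive, decaying, and negative at lag zero, the fastest exponential growth of the predicted spike count under bounded input has rate $\frac23\max(\sigma,0)$, where $\sigma$ is the largest real part of a zero of the transfer function. For networks with a symmetric, invertible matrix of instantaneous inhibition, the closure is free of blow-up exactly when this matrix is positive definite, whereas strict copositivity suffices for the spike train. A previously heuristic second-order closure is proved to avoid each of these false alarms.

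## Introduction

A fitted model of neural spiking is most useful when it can be simulated as well as scored against data. Autoregressive PPGLMs (Truccolo et al., 2005) often fail this test, because spikes feed back through an exponential nonlinearity and can drive the rate to unphysiological values. This has motivated deterministic diagnostics of stability, based on quasi-renewal, mean-field and one-loop approximations (Gerhard et al., 2017; Todorov and Truccolo, 2019). Rigorous conditions for non-explosion and stability of the point process itself are also available (Bielecki et al., 2025).

Rule and Sanguinetti (2018) derived closed equations for the mean and covariance of the spiking history, and proposed that runaway self-excitation shows up as divergence of these moments. They also gave a second-order variant, described as a heuristic, which was more stable in practice.

The converse matters to anyone using this diagnostic: when the moments diverge, is anything wrong with the neuron? Numerical studies have found unphysical solutions of moment closures in chemical kinetics (Schnoerr et al., 2014) and in neural population models (Painchaud et al., 2022). We know of no earlier criterion identifying the history filters for which the PPGLM closure diverges.

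In this letter, we give such criteria in three settings and find that purely inhibitory models can make the closure diverge in each. The closure uses the predicted firing rate as the feedback gain acting on fluctuations, and the fluctuations in turn raise the predicted rate. Inhibition that is unstable at high gain can therefore sustain growth without any excitation. Our new results concern the two closures. The statements about the point process are included, with short proofs, as the benchmark.

## Results

We first fix notation, then state the three criteria and derive the energy functions that exclude blow-up. Three examples follow. The remaining proofs are in the appendices.

### The PPGLM and its two closures

Consider $d$ neurons with a $d\times d$ history filter
$$H(\tau)=\beta^\top e^{-A\tau}C,$$
where $A$ is $n\times n$ and $\beta,C$ are $n\times d$. This is the form produced by basis projection of the history process. The spike counts $N_i$ have conditional intensities
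$$\exp\Big(I_i(t)+\int_{[0,t)}[H(t-s)\,dN(s)]_i\Big).$$
An *input* $I$ is any piecewise $C^1$ function, with finitely many pieces on each bounded interval, each $C^1$ up to its endpoints.

The *Gaussian closure* (Rule and Sanguinetti, 2018, Eq. 22, written here for $d$ neurons) is
$$
\begin{aligned}
\dot\mu&=C\lambda-A\mu, & \dot\Sigma&=J\Sigma+\Sigma J^\top+C\Lambda C^\top,\\
\lambda_i&=\exp(I_i+m_i+\tfrac12v_i), & J&=C\Lambda\beta^\top-A.
\end{aligned}\tag{1}
$$
Here $\Lambda=\operatorname{diag}\lambda$, $m=\beta^\top\mu$ and $v_i=(\beta^\top\Sigma\beta)_{ii}$. The *stabilized closure* (their Eq. 30, with the sign of $A$ taken as in Eq. 1) replaces the second line by
$$\bar\lambda_i=e^{I_i+m_i},\qquad \lambda_i=\bar\lambda_i(1+\tfrac12v_i),\qquad J=C\bar\Lambda\beta^\top-A.\tag{2}$$

All models start from rest: there are no past spikes, and $\mu=0$, $\Sigma=0$. A closure *can blow up* if, for some input, its solution exists only for a finite time. The PPGLM can blow up if, for some input, it has positive probability of producing infinitely many spikes in finite time.

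We write $\mathbf M(t)=\int_0^t\lambda$ for the predicted spike counts and $M=\sum_i\mathbf M_i$ for their total. Convolution on $[0,t]$ is denoted by $*$, and the root-mean-square norm of a random vector by $\|\cdot\|$. The letter $K$ denotes constants that may change from line to line.

The matrix $\Sigma$ in Eq. 1 is the covariance of $\zeta$ in the linear system
$$d\zeta=-A\zeta\,dt+C\,dY,\qquad dY=\Lambda x\,dt+\Lambda^{1/2}dW,\qquad x=\beta^\top\zeta,\tag{3}$$
where $W$ is a standard Wiener process. Consequently,
$$m=H*\lambda,\qquad x=H*dY,\qquad v_i=\|x_i\|^2.\tag{4}$$
The same holds for the stabilized closure, with drift $\bar\Lambda x$ in place of $\Lambda x$.

We use three consequences of this representation. The functions $\lambda,m,v$ depend on $(A,C,\beta)$ only through $H$. A solution continues as long as $M$ stays finite, since the equations are linear once the rates are given. Finally, we may prescribe any smooth positive rates in Eq. 1, and then read off the input that produces them as $I_i=\log\lambda_i-m_i-v_i/2$.

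### Blow-up in a single neuron

A nonzero scalar filter has an expansion
$$H(\tau)=c\,\frac{\tau^{r-1}}{(r-1)!}+O(\tau^r),\qquad c\ne0.$$
In control theory, $r\ge1$ is called the relative degree.

**Theorem 1.** *Let $d=1$ and $H\not\equiv0$.*

*(a) The PPGLM can blow up if and only if $c>0$. The same is true of the stabilized closure.*

*(b) The Gaussian closure can blow up if and only if $c>0$ or $r\ge3$.*

*(c) Suppose $c<0$ and $r\ge3$. For every $T>0$, some input consisting of two smooth pulses makes the Gaussian closure blow up by time $T$. Moreover, for every fixed input, the Gaussian closure with filter $\gamma H$ blows up for all sufficiently large $\gamma$, at a time tending to zero as $\gamma\to\infty$.*

For an inhibitory filter with quadratic or slower onset, sufficiently strong inhibition thus destroys the solution even under constant input.

### Exponential divergence in a refractory neuron

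Refractoriness is usually modeled by $H(0)<0$, so that $r=1$ and blow-up is impossible. The moments may still diverge over long times. For inhibitory filters, this is governed by the zeros of the rational transfer function $\hat H(s)=\beta^\top(s+A)^{-1}C$. Let $\sigma$ be their largest real part, with $\sigma=-\infty$ if there are none.

**Theorem 2.** *Let $d=1$, $H\le0$, $H(0)<0$, and $H(\tau)\to0$ as $\tau\to\infty$.*

*(a) The intensity of the PPGLM is at most $e^{I(t)}$. The rate of the stabilized closure is at most $(1+\max|H|)\,e^{I(t)}$.*

*(b) If $\sigma<0$, then $\lambda,m,v$ in the Gaussian closure are bounded for every bounded input.*

*(c) If $\sigma\ge0$, then for every bounded input the Gaussian closure satisfies*
$$\limsup_{t\to\infty}\frac{\log M(t)}{t}\le\frac{2\sigma}{3}.$$
*If $\sigma>0$, there is an input, equal to zero after a finite time, for which $t^{-1}\log M(t)\to2\sigma/3$.*

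The factor $2/3$ reflects a balance that Appendix C makes rigorous. A hidden mode grows like $e^{\sigma t}$, and must be cancelled by feedback of size $\lambda\sqrt v$. The exponential link holds $v$ near $2|m|$, which is of order $\lambda$. Hence $\lambda^{3/2}$ grows like $e^{\sigma t}$.

### Symmetric networks

Let $G=-H(0)$ be the matrix of instantaneous inhibition. It is *strictly copositive* if $p^\top Gp>0$ for every nonzero vector $p$ with nonnegative entries.

**Theorem 3.** *Suppose $G$ is symmetric and invertible.*

*(a) If $G$ is strictly copositive, neither the PPGLM nor the stabilized closure can blow up.*

*(b) The Gaussian closure can blow up if and only if $G$ is not positive definite.*

Spike counts explore only the nonnegative orthant, whereas Gaussian fluctuations explore every direction.

### Energy functions for the Gaussian closure

For a positive definite matrix $P$, put $V=\mu^\top P\mu+\operatorname{tr}(P\Sigma)$. A bound on $V$ bounds both moments. Let $\Pi$ be the orthogonal projection onto $\ker C^\top$.

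Suppose first that $G=-\beta^\top C$ is symmetric positive definite. This includes the case $d=1$, $r=1$, $c<0$. The matrix $P=\beta G^{-1}\beta^\top+\Pi$ is positive definite and satisfies $PC=-\beta$. Therefore
$$\dot V\le KV+\sum_i\lambda_i(G_{ii}-2m_i-2v_i)\le KV+\sum_i\lambda_i(G_{ii}+2I_i-2\log\lambda_i).$$
The last sum is bounded above on bounded time intervals, so there is no blow-up.

Suppose next that $d=1$, $r=2$, $c<0$. Then $\beta^\top C=0$, and $b=A^\top\beta$ satisfies $b^\top C=|c|$. Take $P=bb^\top/|c|+\Pi$, so that $PC=b$. Eq. 1 gives
$$\dot V\le KV+\lambda(2b^\top\mu+2b^\top\Sigma\beta+|c|),\qquad \dot\lambda=\lambda(\dot I-b^\top\mu-b^\top\Sigma\beta).$$
The cross terms cancel in $V+2\lambda$, as in the classical Lur'e–Popov construction:
$$\tfrac{d}{dt}(V+2\lambda)\le KV+(|c|+2\dot I)\lambda.$$
Gronwall's inequality on each piece of the input excludes blow-up.

### Case study: three inhibitory models

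In each of the following models, every conditional intensity is at most $e^{I_i(t)}$, so runaway excitation is impossible.

*Gamma filters.* Let $H(\tau)=-g\tau^ke^{-\tau}$ with $g>0$. The Gaussian closure exists for all time for the exponential filter ($k=0$) and the alpha function ($k=1$). It can blow up for every integer $k\ge2$.

*Refractoriness with delayed inhibition.* Let $H(\tau)=-g(1+a\tau^3)e^{-\tau}$ with $g,a>0$. The zeros solve $(s+1)^3=-6a$, so $\sigma=\frac12(6a)^{1/3}-1$. Bounded inputs give bounded solutions when $a<4/3$, and exponential divergence is possible when $a>4/3$. At $a=9/2$, a transient input can leave the predicted count growing as $e^{t/3+o(t)}$, however small $g$ is.

*Mutual inhibition.* Let $H(\tau)=-\begin{pmatrix}1&a\\a&1\end{pmatrix}e^{-\tau}$. The Gaussian closure exists for all time when $0\le a<1$, and can blow up when $a>1$.

## Discussion

Divergence of the Gaussian moment equations is not by itself evidence of runaway self-excitation. The stabilized closure is a better diagnostic in the settings studied here. For a single neuron it can blow up for exactly the same filters as the spike train, although we do not claim that it does so for the same inputs.

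The criteria have relatives in other fields. Relative degree one and stable zeros are the classical hypotheses of high-gain adaptive control (Byrnes and Willems, 1984), whose normal form we use in Appendix C. Oscillatory blow-up despite a restoring force is known for scalar differential equations of order above two (Gazzola and Pavani, 2013; Astashova, 2015). Those results do not cover Eq. 1, where the fluctuations are vector-valued and the growing inhibitory mean opposes the gain. Appendix B builds on the positivity of the second compound of a negative cyclic feedback system (Muldowney, 1990; Weiss and Margaliot, 2021), and extends it over short times to filters without cyclic structure.

The distinction between copositivity and positive semidefiniteness also governs symmetric threshold-linear networks (Hahnloser et al., 2003). There, networks that have the first property but lack the second are stable, yet capable of multistable competition. Theorem 3 suggests particular caution when applying Gaussian closure to such circuits.

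Our results concern the exponential link without a hard refractory period, and moments that are not conditioned on observed spikes. The inputs we construct may be large. We have not determined boundedness at $\sigma=0$, the long-time behavior for $r=2$ or for filters of mixed sign, or the criterion for asymmetric networks.

## Appendix

### Appendix A: the point process and the stabilized closure

**Excitatory onset.** Let $d=1$ and $c>0$. Choose $\delta,c'>0$ with $H(\tau)\ge c'\tau^{r-1}$ on $[0,\delta]$. Take a constant input $I$, and put $t_k=\delta(1-2^{-k})$.

In both closures, $\lambda\ge e^{I+m}$. So in any of the three models, if the count ($N$ or $M$) at $t_k$ is at least $2^{rk}$, the rate on the second half of $[t_k,t_{k+1}]$ is at least $\exp(I+c''2^k)$, for a fixed $c''>0$. The integral of this lower bound is
$$a_k=\delta2^{-k-2}\exp(I+c''2^k).$$
For $k=0$ we use instead $a_0=\delta e^I/4$, which requires no earlier spikes.

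For large $I$, we have $a_k\ge2\cdot2^{r(k+1)}$ for all $k$, and $\sum_k4/a_k<1$. By induction, both closures blow up by time $\delta$. A Poisson variable of mean $a_k$ falls below $a_k/2$ with probability at most $4/a_k$. The same induction therefore succeeds for the PPGLM with positive probability.

**Inhibitory onset.** Let $d=1$ and $c<0$, and choose $\delta$ with $H\le0$ on $[0,\delta]$. On $[k\delta,(k+1)\delta]$, the history term is bounded above by a constant times the count at $k\delta$. The PPGLM intensity is therefore bounded there. In the stabilized closure $\bar\lambda$ is bounded there, so $(\mu,\Sigma)$ solves a linear system with bounded coefficients. Induction on $k$ completes the proof of Theorem 1(a).

**Proof of Theorem 2(a).** The bound for the PPGLM is immediate. In the stabilized closure, $\bar\lambda\sqrt v\le\lambda$. With $h_*=\max|H|$, Eq. 4 gives
$$\sqrt v\le|H|*\lambda+(H^2*\lambda)^{1/2}\le|m|+\sqrt{h_*|m|}.$$
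Hence $\lambda\le e^{I-|m|}(1+m^2+h_*|m|)\le(1+h_*)e^I$.

**Proof of Theorem 3(a).** In this paragraph, $\mathbf M$ denotes either the actual or the predicted counts, and $m=-G\mathbf M+H'*\mathbf M$ is the corresponding history term. By strict copositivity, there is $\gamma>0$ such that, on any fixed bounded time interval,
$$
\begin{aligned}
\int_0^tm(s-)\cdot d\mathbf M&\le-\tfrac12\mathbf M^\top G\mathbf M+KM+KM\int_0^tM\\
&\le-\gamma M^2+K+K\int_0^tM^2.
\end{aligned}\tag{5}
$$
Stop the PPGLM at its $j$th spike. The left side has expectation at least $-K$, because $m_ie^{m_i}\ge-1/e$. Gronwall's inequality bounds $\mathbb E M^2$ uniformly in $j$, which excludes explosion.

For the stabilized closure, $\bar\lambda_i\sqrt{v_i}\le\lambda_i$ gives $\|Y\|\le M+\sqrt M$. Thus $v_i\le K(1+M^2)$ and $m_i\lambda_i\ge-K(1+M^2)$. Eq. 5 and Gronwall's inequality again bound $M$. ∎

### Appendix B: blow-up for relative degree at least three

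We prove Theorem 1(c). Together with Appendix A and the energy functions, this also proves Theorem 1(b). Put
$$g=|c|,\qquad F=H/c,\qquad q=r-1\ge2,\qquad \rho=g\lambda,\qquad R(t)=\int_0^t\rho.$$
All times are at most $1$, so $m=-F*\rho\ge-KR$. Until Step 5, constants depend only on $F$.

**Step 1: a planar curve that bounds the variance.** Let $\Gamma$ solve
$$\Gamma(t,s)=F(t-s)-\int_s^tF(t-u)\rho(u)\Gamma(u,s)\,du.$$
By Eqs. 3 and 4, $v(t)=g\int_0^t\Gamma(t,s)^2\rho(s)\,ds$. For a bounded $\mathbb R^2$-valued function $f$ supported in $[0,t_0]$, the solution of $\xi=F*(f-\rho\xi)$ is $\xi(t)=\int_0^t\Gamma(t,s)f(s)\,ds$. Cauchy–Schwarz gives
$$|\xi|^2\le Zv,\qquad Z=\frac1g\int_0^{t_0}\frac{|f|^2}{\rho}.\tag{6}$$

For $\xi$ vanishing near zero, $\xi=F*u$ is equivalent to $\xi^{(r)}=u+F^{(r)}*u$. Inverting this Volterra equation and integrating by parts, we can rewrite the equation for $\xi$ as
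$$\xi^{(r)}=f-\rho\xi+y,\qquad y=\sum_{j=0}^qa_j\xi^{(j)}+\kappa*\xi.\tag{7}$$
The numbers $a_j$ and the smooth kernel $\kappa$ depend only on $F$.

Fix a smooth curve $\chi:[0,1]\to\mathbb R^2$ that vanishes near $0$ and has $\chi^{(j)}(1)=(1,j)$ for $0\le j\le q$. Set $\xi(t)=\chi(t/t_0)$ on $[0,t_0]$, and define $f$ there by Eq. 7. Continue $\xi$ with $f=0$ afterwards. Then
$$|f|\le K(t_0^{-r}+\rho).\tag{8}$$

**Step 2: an invariant cone.** Write $\wedge$ for the determinant of two planar vectors. For $0\le i,j\le q$ and $0\le s\le t$, define
$$w_{ij}(t)=\xi^{(i)}(t)\wedge\xi^{(j)}(t),\qquad e_i(t,s)=\xi^{(i)}(t)\wedge\xi(s).$$
Put $p_i=w_{0,i+1}$ for $i<q$, $p_q=w_{1q}$, and $w=w_{01}=p_0$.

We claim that there is $L\ge1$, depending only on $F$, with the following property. If $t_0$ is small enough in terms of $F$, and $\theta=1+L(t-t_0)$, then for $t_0\le t\le1/L$, as long as the solution exists,
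$$
\begin{gathered}
w_{ij}>0\quad(i<j),\qquad w_{ij}<\theta w_{i,j+1}\quad(i<j<q),\\
w_{ij}<\theta w_{i+1,j}\quad(i+1<j),\qquad |e_i(t,s)|<\theta p_i(t)\quad(s\le t).
\end{gathered}\tag{9}
$$

At $t_0$ we have $w_{ij}=(j-i)t_0^{-i-j}$, $|e_i|\le Kt_0^{-i}$ and $p_i\ge t_0^{-i-1}$. So Eq. 9 holds there for small $t_0$. Also $|\xi(s)\wedge\xi(s')|\le w(t_0)$ for $s,s'\le t_0$.

Suppose that $t_1\le1/L$ is the first time of failure. On $[t_0,t_1]$ the weak inequalities hold with $\theta\le2$. Hence $w_{ij}\le Kw_{i'j'}$ for ordered pairs with $i\le i'$ and $j\le j'$. Since $\dot w=w_{02}\ge0$, we also have $|\xi(s)\wedge\xi(s')|\le2w(t)$ for all $s,s'\le t$. It follows that
$$|\xi^{(i)}\wedge y|\le Kw_{iq}\quad(i<q),\qquad |y(t)\wedge\xi(s)|\le Kp_q(t),$$
with $K$ independent of $L$.

Adopt the conventions $w_{i,q+1}:=\rho w_{0i}$ and $p_{q+1}:=\rho p_0$. Differentiating and using Eq. 7, we obtain, for $i<j\le q$ in the first inequality and $i\le q$ in the others,
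$$
\begin{gathered}
|\dot w_{ij}-w_{i+1,j}-w_{i,j+1}|\le Kw_{ij},\\
\dot p_i\ge p_{i+1}-Kp_i,\qquad |\partial_te_i|\le\theta p_{i+1}+Kp_i.
\end{gathered}\tag{10}
$$
In particular $\dot w_{ij}\ge-Kw_{ij}$, so positivity does not fail at $t_1$. The other margins satisfy
$$
\begin{aligned}
\tfrac d{dt}(\theta w_{i,j+1}-w_{ij})&\ge(L-K)w_{i,j+1}+[\theta w_{i+1,j+1}-w_{i+1,j}],\\
\tfrac d{dt}(\theta w_{i+1,j}-w_{ij})&\ge(L-K)w_{i+1,j}+[\theta w_{i+1,j+1}-w_{i,j+1}],\\
\partial_t(\theta p_i\pm e_i)&\ge(L-K)p_i.
\end{aligned}
$$
Both brackets are nonnegative. For $j=q$, the second equals $\rho(\theta w_{0,i+1}-w_{0i})$.

Choose $L>K$. The first two margins then stay positive through $t_1$. The third is positive at $t=\max(s,t_0)$: for $s>t_0$ this follows from $e_i(s,s)=-w_{0i}(s)$ and the inequalities just established. It therefore also stays positive through $t_1$. This contradiction proves Eq. 9.

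Integrating the inequalities for $p_q,p_{q-1},\dots,p_0$ gives, for $t_0\le t\le t'\le1/L$,
$$Kp_q(t')\ge\int_t^{t'}\rho w,\qquad Kw(t')\ge(t'-t)^qp_q(t).\tag{11}$$

**Step 3: from swept area to amplitude.** We show that
$$\int_t^{t'}\frac{ds}{v(s)}\le\frac{KZ}{w(t)}.\tag{12}$$
The polar angle $\vartheta$ of $\xi$ satisfies $\dot\vartheta=w/|\xi|^2>0$. Suppose it increases by $\pi$ on $[a,b]$. Then some nonzero linear projection $z$ of $\xi$ vanishes at both $a$ and $b$. The planar identity $w_{01}\ddot\xi-w_{02}\dot\xi+w_{12}\xi=0$ gives $\frac d{dt}(\dot z/w)=-w_{12}z/w^2$, and therefore
$$\int_a^b\frac{\dot z^2}{w}=\int_a^b\frac{w_{12}z^2}{w^2}.$$

By Eq. 10, $\dot w_{12}\ge-Kw_{12}$ and $\dot w_{02}\ge w_{12}-Kw_{02}$. Since $\dot w=w_{02}$, integration yields
$$(b-s)^2w_{12}(s)\le K\big(w(b)-w(a)\big),\qquad a\le s\le b.$$
Hardy's inequality $\int_a^bz^2/(b-s)^2\,ds\le4\int_a^b\dot z^2$ now implies
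$$\frac1{w(b)}\le4K\,\frac{w(b)-w(a)}{w(a)^2}.$$
Each half-turn therefore multiplies $w$ by at least a fixed factor greater than one. Summing a geometric series gives $\int_t^{t'}|\xi|^{-2}=\int d\vartheta/w\le K/w(t)$. With Eq. 6, this proves Eq. 12.

**Step 4: doubling times.** Suppose the solution exists on $[0,T]$, where $T\le1/L$, and that $I+\log g\ge-B$ there. Let $s_0\in[t_0,T]$ satisfy $R_0:=R(s_0)\ge\max(1,B)$. Put $R_k=2^kR_0$. Let $s_k$ be the time at which $R$ reaches $R_k$, or $T$ if it has not done so by then, and put $\delta_k=s_{k+1}-s_k$.

Let $\bar v$ be the average of $v$ over the second half of $[s_k,s_{k+1}]$. Eqs. 11 and 12 and the arithmetic–harmonic mean inequality give
$$KZ\bar v\ge\delta_k^r\,p_q(s_k).$$
On the other hand, $v/2\le\log\rho+B+KR$. If $\delta_k\ge1/R_k$, Jensen's inequality gives $\bar v\le2\log(2R_k/\delta_k)+KR_k\le KR_k$. Hence
$$\delta_k\le\max\Big\{\frac1{R_k},\ \Big(\frac{KZR_k}{p_q(s_k)}\Big)^{1/r}\Big\}.\tag{13}$$

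For $k\ge1$ with $s_k<T$, Eq. 11 provides a constant $K_1\ge1$ such that
$$K_1p_q(s_k)\ge R_kw(s_{k-1}),\qquad K_1w(s_{k+1})\ge\delta_k^qR_kw(s_{k-1}).$$
Call such an index *long* if $\delta_k>(2K_1/R_k)^{1/q}$. A long index satisfies both
$$\delta_k\le\big(KZ/w(s_{k-1})\big)^{1/r}\qquad\text{and}\qquad w(s_{k+1})\ge2w(s_{k-1}).$$
Along the sequence of long indices, $w(s_{k-1})$ therefore at least doubles every two terms. So the long intervals are bounded by a geometric series. The other intervals are bounded by a geometric series by definition. We conclude that
$$T-s_1=\sum_{k\ge1}\delta_k\le K\Big[R_0^{-1/q}+\big(Z/w(s_0)\big)^{1/r}\Big].\tag{14}$$

**Step 5: two pulses.** Fix $T\le1/L$ and a small $t_0\le T/5$. Let $I=\alpha_1\phi_1+\alpha_2\phi_2$, where $\phi_1,\phi_2$ are nonzero smooth nonnegative bumps supported in $(T/5,2T/5)$ and $(3T/5,4T/5)$. Suppose the solution exists on $[0,T]$ for all $\alpha_1,\alpha_2\ge0$. Neither $Z$ nor $B=|\log g|$ depends on these amplitudes.

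Take $s_0=3T/5$. Since $\dot R\ge ge^{I-KR}$, we have $R(2T/5)\to\infty$ as $\alpha_1\to\infty$. By Eq. 11, also $w(s_0)\to\infty$. Choose $\alpha_1$ so that Step 4 applies and the right side of Eq. 14 is less than $T/5$. Then choose $\alpha_2$ so large that $s_1\le4T/5$. This contradicts Eq. 14.

**Step 6: strong inhibition.** Now fix the input, allow constants to depend on it, and let $g\to\infty$. Take $t_0=\varepsilon g^{-2/(2r-1)}$, so that $gt_0\to\infty$ and $gt_0^r\to0$.

On $[0,t_0]$ we have $m\le0$, so $\rho\le Kg$ as long as $v\le1$. During this time, for large $g$,
$$|m|\le Kgt_0^r\le1,\qquad |\Gamma|\le Kt_0^q,\qquad v\le Kg^2t_0^{2r-1}=K\varepsilon^{2r-1}.$$
Fix $\varepsilon$ so that the last bound is less than one. These estimates then hold on all of $[0,t_0]$, and $g/K\le\rho\le Kg$ there. By Eqs. 6 and 8, $Z$ stays bounded as $g\to\infty$.

Take $s_0=t_0$ and $B=0$. Then $R_0\to\infty$, $w(s_0)=1/t_0\to\infty$, and $R_0/p_q(s_0)\le Kgt_0^{r+1}\to0$. By Eqs. 13 and 14, every term in
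$$T=t_0+\delta_0+(T-s_1)$$
tends to zero. For any fixed $T>0$, the solution therefore cannot exist on $[0,T]$ once $g$ is large. ∎

### Appendix C: the growth exponent for a refractory neuron

We prove Theorem 2(b,c). Choose a minimal realization of $H$, so that $e^{-At}$ decays exponentially, and put $h=-H(0)$. The variable $\eta=\zeta+Cx/h$ lies in $\ker\beta^\top$. In these coordinates, Eq. 3 takes the form
$$\dot\eta=D\eta+px,\qquad dx=(ax+b^\top\eta-h\lambda x)\,dt-h\sqrt\lambda\,dW,\tag{15}$$
with constant $D,p,a,b$. A Schur complement gives $\hat H(s)=-h\det(s-D)/\det(s+A)$. By minimality there is no cancellation, so the eigenvalues of $D$ are the zeros of $\hat H$.

Choose $\Delta>0$ with $H\le-h/2$ on $[0,\Delta]$, and set $\lambda=0$ at negative times. Put $u=\sqrt{1+v}$ and $y=\|\eta\|$, and define
$$u^*(t)=\max_{s\le t}u(s),\qquad y^*(t)=1+\max_{s\le t}y(s),\qquad n^*(t)=1+\max_{s\le t}\int_{s-\Delta}^s\lambda.$$
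Exponential decay in Eqs. 3 and 4 gives
$$0\le-m\le Kn^*,\qquad y^*\le Kn^*u^*,\qquad n^*-1\le M\le K(1+t)n^*.\tag{16}$$

**The basic estimates.** Assume $I\le B$ at all times, and $I\ge-B$ after some $t_0\ge0$. Constants $K_B$ may depend on $B$ but not on $t_0$. Constants $K$ depend on neither.

Eq. 15 gives $\dot v\le Ku(u+y)-h\lambda(2v-h)$. When $v\ge h+1$, this implies
$$\dot u+\tfrac h2\lambda u\le K(u+y).\tag{17}$$
When $v<h+1$, we have $\lambda\le K_B$ because $m\le0$. So Eq. 17 always holds with $K_B$ in place of $K$.

On a window $[t-\Delta,t]$, put $\nu(s)=\int_{t-\Delta}^s\lambda$. If $\lambda(s)\ge e^B$, then $v\ge-2m\ge h\nu$. Hence $\lambda u\ge(\lambda-e^B)\sqrt{h\nu}$ throughout the window. Integrating Eq. 17 yields
$$\tfrac23\nu(t)^{3/2}-\Delta e^B\nu(t)^{1/2}\le K_B(u^*+y^*),$$
and so
$$n^*\le K_B(u^*+y^*)^{2/3}.\tag{18}$$

Suppose $u^*(t)>u^*(t_0)$. The maximum is then attained after $t_0$, at a time where the left derivative of $u$ is nonnegative. Taking left limits there, Eq. 17 gives $\lambda\le K_By^*(t)$. The identity $v=2(\log\lambda-I-m)$ then shows that
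$$(u^*)^2\le K_B(n^*+\log y^*)\le K_B(u^*+y^*)^{2/3}.$$
In all cases, therefore,
$$u^*(t)\le u^*(t_0)+K_B\,y^*(t)^{1/3}.\tag{19}$$

**Upper bounds.** For a bounded input we may take $t_0=0$. If $\sigma<0$, Eq. 15 gives $y^*\le Ku^*$. Eq. 19 then bounds $y^*$ and $u^*$. Eqs. 16 and 18 bound $m$, and $\lambda\le e^{B+v/2}$. This proves part (b).

If $\sigma\ge0$, fix $\sigma'>\sigma$ and let $S=\max_{t_0\le s\le t}e^{-\sigma'(s-t_0)}y^*(s)$. Variation of constants and Eq. 19 give
$$S\le K\big(y^*(t_0)+u^*(t_0)\big)+K_BS^{1/3},$$
with constants that also depend on $\sigma'$. Consequently,
$$y^*(t)\le K_B\big(y^*(t_0)+u^*(t_0)\big)e^{\sigma'(t-t_0)}.\tag{20}$$
Combining Eqs. 16 and 18–20, and letting $\sigma'\downarrow\sigma$, proves the upper bound in part (c).

**Attaining the bound.** Let $\sigma>0$, and let $P$ be the spectral projection of $D$ for its eigenvalues of real part $\sigma$. Choose $0<\sigma_2<\gamma<\sigma$, with $\sigma_2$ larger than the real parts of all other eigenvalues.

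First prescribe a large constant rate $\lambda=L$. The required input is at most $B=\log L+L\int_0^\infty|H|$. Applying Eq. 17 at maxima of $u$ gives
$$u^*\le K(1+y^*/L).\tag{21}$$
The characteristic polynomial of $J$ is $\det(s+A)+hL\det(s-D)$. By Rouché's theorem, it has a root of real part greater than $\gamma$ when $L$ is large. By controllability, the noise excites this mode. With Eq. 21, this shows that $e^{-\gamma t}y(t)$ is unbounded.

We can therefore choose arbitrarily large $t_0$ such that $y_0=y(t_0)\ge e^{\gamma t_0}$ and $y(s)\le y_0e^{-\gamma(t_0-s)}$ for $s\le t_0$. Eqs. 15 and 21 give
$$\|(1-P)\eta(t_0)\|\le Ke^{\sigma_2t_0}+Ky_0/L.$$

Set the input to zero after $t_0$. Eqs. 19–21, with $\sigma'=2\sigma$, give
$$u(t_0+s)\le Ky_0/L+K_By_0^{1/3}e^{2\sigma s/3}.$$
The operator norm of $e^{-Ds}P$ is at most $K(1+s)^ne^{-\sigma s}$. Applying these bounds to
$$e^{-Dt}P\eta(t_0+t)=P\eta(t_0)+\int_0^te^{-Ds}Pp\,x(t_0+s)\,ds,$$
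we find, for every $t\ge0$,
$$\|e^{-Dt}P\eta(t_0+t)\|\ge y_0-Ky_0/L-Ke^{\sigma_2t_0}-K_By_0^{1/3}.$$
Choose first $L$ and then $t_0$ large enough that the right side is positive. Then $\liminf_{t\to\infty}t^{-1}\log y(t)\ge\sigma$. By Eqs. 16 and 19, $n^*$ is at least a positive constant times $(y^*)^{2/3}$. Hence $\liminf_{t\to\infty}t^{-1}\log M(t)\ge2\sigma/3$, which matches the upper bound. ∎

### Appendix D: blow-up in symmetric networks

To complete Theorem 3(b), suppose that $G$ has a negative eigenvalue. Define
$$E=-\mathbf M^\top G\mathbf M-\mathbb E[Y^\top GY],\qquad U(t)=\int_0^t(M+\|Y\|),\qquad \ell=\log\dot M.$$

**Growth under zero input.** Consider times at which $I=0$, $t\le1$, $U\le1$ and $M\ge1$. Since $m=-G\mathbf M+H'*\mathbf M$ and $x=-GY+H'*Y$, we have
$$|m+G\mathbf M|+\|x+GY\|\le K,$$
where $K$ depends only on $H$. In particular, $-\mathbb E[x_i(GY)_i]\ge v_i/2-K$. Itô's formula and convexity of $\lambda\log\lambda$ give
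$$
\begin{aligned}
\dot E&=\sum_i\lambda_i\big(-2(G\mathbf M)_i-2\mathbb E[x_i(GY)_i]-G_{ii}\big)\\
&\ge2\sum_i\lambda_i(\log\lambda_i-K)\ \ge\ 2\dot M(\ell-K).
\end{aligned}\tag{22}
$$

In the other direction, $m_i\le\ell$ and $v_i=2(\log\lambda_i-m_i)\le2\ell+KM$. Write $\ell_+=\max(\ell,0)$. Because $G$ is invertible,
$$\|Y\|^2\le K(\ell_++M),\qquad E\le(M+K)\ell_++KM.\tag{23}$$

Let $M_0$ be large. Whenever $M\ge M_0$ and $E\ge M^{3/2}$, Eqs. 22 and 23 imply
$$\ell\ge\tfrac45\sqrt M,\qquad \frac{dE}{dM}\ge\frac85\,\frac EM.$$
So the inequality $E\ge M^{3/2}$ persists. Since $dt=e^{-\ell}dM$, the subsequent increases of both $t$ and $U$ are at most
$$K\int_{M_0}^\infty Me^{-4\sqrt M/5}\,dM,$$
which is less than $1/2$ for large $M_0$.

Suppose, then, that at some $t_0<1/2$ we have $M=M_0$, $E\ge M_0^{3/2}$ and $U<1/2$. If the input is zero afterwards, neither $t$ nor $U$ can reach $1$ while the solution exists. The solution therefore blows up before time $1$.

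**Reaching this state.** Prescribe the rate $M_0/(d\,t_0)$ for every neuron on $[0,t_0]$, and let $t_0\to0$ with $M_0$ fixed. In the rescaled time $s=tM_0/(d\,t_0)$, Eq. 3 becomes
$$dY=(-GY+H'*Y)\,ds+dW,\qquad \|H'*Y\|\le Kt_0\max\|Y\|.$$
By Gronwall's inequality, $U(t_0)\to0$, and the covariance of $Y$ converges to that of the equation without the memory term. If $g_1,\dots,g_d$ are the eigenvalues of $G$, then
$$\lim_{t_0\to0}E(t_0)\ge\tfrac12\sum_j\big(e^{-2g_jM_0/d}-1\big)-KM_0^2.$$
One $g_j$ is negative, so this exceeds $M_0^{3/2}$ for large $M_0$. A sufficiently small $t_0$ therefore gives the required state. ∎
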